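\documentclass[12pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccosh}{arccosh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Minimax rates for divergence times]{Minimax rates for divergence times in group-based rates--across--sites models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Evans and Warnow showed that divergence times can be unidentifiable when
the distribution of rates across sites is unknown. We determine how
accurately they can nevertheless be estimated from $k$ sites when more
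taxa are sampled. We consider a known Neyman, Jukes--Cantor or Kimura
model on a tree of known shape, made of a backbone with unknown
edge-lengths and of calibrated clades, of total length $\Lambda$,
attached at its tips. The rate distribution ranges over a nonparametric
class with a given exponential tail parameter, possibly zero. If the
clades have height $o((\log k)^{-2})$, the minimax error is
$k^{-\gamma/2+o(1)}$, where $\gamma\in(0,1]$ is obtained from the
probability that planar Brownian motion hits an explicit union of discs
before leaving a half-plane. No clades of the same total length give a
better exponent, however many taxa they contain. There is an explicit
threshold between the parametric rate and slower powers. We also consider
a single edge of large length $T$ under the Neyman or Jukes--Cantor model
with gamma distributed rates. If the gamma form is not assumed, then
$\exp(\Theta(\sqrt{T\log T}))$ sites are necessary to exclude the length
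$T/2$, and they suffice when the clades are shallow enough. Polynomially
many suffice when the distribution is known.
\end{abstract}

\maketitle

\section{Introduction}

Molecular dating is often an exercise in extrapolation. One knows the
lengths of some recent edges of a phylogeny, from fossils or from dated
samples, and one wants the lengths of the older edges. To pass from the
first to the second, one must correct for substitutions that have been
overwritten. The correction depends on how the rate of evolution varies
along the sequence, and the effect on the inferred dates can be large
\cite{WKP11,SSL12}.

In a {\em rates--across--sites} model each site receives an independent
random rate, which it keeps throughout the tree. The usual practice is to
take these rates to be gamma distributed. It was shown in \cite{AAR08}
that the resulting time-reversible model is identifiable, generically for
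any number of states and at all parameter values for four states. Matters
are different if the distribution is left unspecified. It was shown in
\cite{SSH94} that the tree topology can then be unidentifiable. Evans and
Warnow \cite{EW04} showed that the unknown edge-length of a clock-like
tree with three taxa is generically unidentifiable, even within a family
of smooth unimodal distributions containing the gamma family. In the other
direction, Mossel and Roch \cite{MR13} showed that the topology of a large
tree can be reconstructed from polynomially many sites, under a weak
condition on the rate distribution, when the edge-lengths are bounded
above and below. Their trees have total length tending to infinity, so
that the sites can be sorted by rate.

These results do not say how accurately a date can be estimated. Evans and
Warnow raised two questions of this kind. They observed that the
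edge-length is recovered by inverting the Laplace transform of the rate
distribution, and asked how well the relevant features of that
distribution can be learned. They also asked whether edge-lengths that are
far apart can be confused with one another.

In this paper we answer statistical versions of both questions. We take an
arbitrary tree with unknown edge-lengths, the {\em backbone}, and attach to
its tips clades with known edge-lengths, which together form the
{\em crown}. One may think of a species tree with many individuals sampled
from each species, or of several old viral lineages, each represented by
many dated isolates. The total length $\Lambda$ of the crown is fixed, so
the rate of an individual site is never revealed. The number of taxa is
unrestricted.

Our main result is that, for a sufficiently shallow crown, the minimax
error in a divergence time estimated from $k$ sites is
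\[
k^{-\gamma/2+o(1)},
\]
and that no crown of length $\Lambda$ gives a better exponent. The number
$\gamma$ has a geometric description. The data measure the Laplace
transform of the rate distribution on finitely many discs in the complex
plane. The radius of the discs is set by $\Lambda$ and by the tail of the
rate distribution, and the distances between them are the unknown lengths.
If two discs overlap, the distance between them can be estimated at the
parametric rate $k^{-1/2}$. If there is a gap, the transform has to be
continued analytically across it. The relevant exponent is then the
smallest value, over the gap, of the probability that Brownian motion hits
one of the discs before it leaves the half-plane on which the transform is
defined. In the example of Evans and Warnow there is no crown, and the
discs are points, which Brownian motion does not hit. Their example is thus
the end point $\gamma=0$ of a continuous range of difficulty. The slow
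rates are already forced by densities that are within an arbitrarily small
relative error of a gamma density.

Our second result concerns lengths that are far apart. Suppose that the
backbone is a single path of large length $T$, that the model is that of
Neyman or of Jukes and Cantor, and that the rates really are gamma
distributed. The slow sites then preserve a signal that decays only as a
power of $T$ (compare \cite{MS12}), and an investigator who knows the
distribution needs only polynomially many sites to tell $T$ from $T/2$. We
show that an investigator who assumes nothing about it needs
$\exp(c\sqrt{T\log T})$ sites, and that for shallow crowns this is sharp up
to the value of $c$. In this setting, therefore, $k$ sites can certify an
age to within a factor of two only as far back as a horizon of order
$(\log k)^2/\log\log k$.

The closest mathematical precedents come from outside phylogenetics. The
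number of substitutions at a site is a mixed Poisson variable, as in
\cite{UC71}, and extrapolating from such counts is the unseen species
problem of Good and Toulmin \cite{GT56}. Its prediction horizon is
logarithmic in the sample size \cite{OSW16}. Polyanskiy and Wu
\cite{PW19} used complex analysis to find its minimax rate, which also
has a transition from the parametric rate to slower powers. Brown and
Grabovsky \cite{BG24} found the exact power law for extrapolating a
completely monotone function from an interval. The role of harmonic
measure in analytic continuation is classical; see \cite{Tre20}. In those
problems one estimates the value of a transform at a known point. In ours
the locations of the measurements are the unknowns and there are data on
both sides of each gap, which leads to different exponents and to a
different horizon.

We should be clear about the limits of the results. The substitution model
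is group-based and known, and so is the shape of the tree. The upper
bounds use crowns whose number of taxa grows with $k$, although of order
$(\log k)^3$ taxa are enough. We do not assert exact identifiability on
any fixed tree. Outside the parametric regime we determine the exponent of
the risk but not the factor $k^{o(1)}$.

Section \ref{section:basics} sets up the model and Section
\ref{section:results} states the two theorems. The first is proved in
Sections \ref{section:upper} and \ref{section:lower}, and the second in
Section \ref{section:long}. Section \ref{section:conclusion} discusses
their consequences and some open problems.

\section{Basics}
\label{section:basics}

The states form the group $G=\bZ_2$ or $G=\bZ_2\times\bZ_2$. A site with
rate $r$ undergoes substitutions at the points of a Poisson process on the
tree with intensity $r$ per unit length. Each substitution adds to the
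current state an independent non-zero element of $G$, its {\em mark}. The
marks have a known distribution $q$ that charges every non-zero element.
This covers the Neyman, Jukes--Cantor and Kimura models. The state at the
root is either uniformly distributed or known, and in the latter case we
take it to be $0$. The $k$ sites are independent, and their rates are
drawn from an unknown distribution $\mu$ on $[0,\infty)$ with Laplace
transform
\[
L(z)=\int e^{-rz}\,\mu(dr).
\]

The {\em backbone} is a fixed rooted tree. Its edge-lengths $t_e(\theta)$
are positive affine functions of a parameter $\theta\in\Theta$, where
$\Theta$ is a non-empty compact subset of a Euclidean space and is the
closure of its interior. Thus some lengths may be known, and a molecular
clock may or may not be imposed. Write $X$ for the vector of states at the
tips of the backbone.

We describe the distribution of $X$ by its Fourier transform, as in
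\cite{ES93}. For a homomorphism $\chi:G\to\{\pm1\}$ put
$\lambda(\chi)=1-\sum_g q(g)\chi(g)$, which is positive unless $\chi$ is
trivial. Choose a homomorphism $\chi_a$ for each tip $a$, put
$\chi(X)=\prod_a\chi_a(X_a)$, and let $\chi_e$ be the product of the
$\chi_a$ over the tips below the edge $e$. Then
\[
\bE[\chi(X)\mid r]=\exp\Big(-r\sum_e\lambda(\chi_e)\,t_e(\theta)\Big).
\]
The one exception is that the expectation vanishes identically if the root
is uniform and $\prod_a\chi_a$ is non-trivial, and we discard such $\chi$.
Let $\ell_0=0,\ell_1,\ldots,\ell_d$ be the distinct affine functions
$\sum_e\lambda(\chi_e)t_e$ that remain, and let $\dot\ell_j$ be the linear
part of $\ell_j$. Note that $\ell_j>0$ on $\Theta$ for $j\ge1$.

We wish to estimate a non-zero linear function $\phi(\theta)$, such as an
edge-length or the age of a node. We assume that $\phi$ is in the span of
the $\dot\ell_j$, since otherwise it is unidentifiable even when $\mu$ is
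known.

A {\em crown} $\cC$ consists of one rooted binary tree, or {\em clade},
attached at each tip of the backbone. A clade may be a single vertex. The
shapes and edge-lengths of the clades are known. Their leaves are the
taxa, and only the states of the taxa are observed. The {\em length}
$\Lambda>0$ of the crown is the sum of its edge-lengths. Its {\em height}
$h$ is the greatest distance from a taxon to the root of its clade. For
small $h$ there are crowns of length $\Lambda$ and height at most $h$ with
$O(\Lambda/h)$ taxa.

Let $N$ be the number of substitutions that a site undergoes in the crown,
and let $p(x,n)=\bP\{X=x,N=n\}$. Given $r$, the variable $N$ is Poisson
with mean $\Lambda r$ and is independent of $X$. Hence, if $\chi$
corresponds to $\ell_j$,
\begin{equation}\label{eq:gf}
\sum_{x,n}\chi(x)\,w^n\,p(x,n)=L\big(\ell_j(\theta)+\Lambda-\Lambda w\big)
\end{equation}
for all complex $w$ with $\bE|w|^N<\infty$. Given $(X,N)$, the
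substitutions in the crown have independent uniform positions and
independent marks. The observed states are therefore obtained from $(X,N)$
by a randomization that does not involve $\theta$ or $\mu$. In particular,
a lower bound for procedures that see $(X,N)$ holds for every crown of
length $\Lambda$.

We say that a class $\cM$ of rate distributions has {\em tail parameter}
$\beta\in[0,\infty)$ if the following conditions hold.
\begin{itemize}
\item[(A1)] $\sup_{\mu\in\cM}\int e^{br}\mu(dr)<\infty$ for every
$b<\beta$.
\item[(A2)] There is a compact interval $I\subset(0,\infty)$ with
$\inf_{\mu\in\cM}\mu(I)>0$.
\item[(A3)] There are a probability density $f_0$ and a number
$\epsilon_0>0$ such that $\cM$ contains every probability density between
$(1-\epsilon_0)f_0$ and $(1+\epsilon_0)f_0$. Moreover, for each $b>\beta$
there are $a,c>0$ with $f_0(r)\ge c\,e^{-a/r-br}$ for all $r>0$.
\end{itemize}
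The upper bounds use only (A1) and (A2), and the lower bounds use only
(A3). One example is the class of densities within a small fixed relative
error of a gamma density proportional to $r^{\alpha-1}e^{-\beta r}$. The
corresponding neighborhood of a lognormal density has $\beta=0$. So does
the class of {\em all} distributions that give mass at least $1/2$, say,
to a fixed non-degenerate compact interval in $(0,\infty)$, because (A1)
is no restriction when $\beta=0$.

The minimax risk is
\[
\cR_k(\cC)=\inf_{\hat\phi}\ \sup_{\theta\in\Theta,\ \mu\in\cM}
\bE\,\big|\hat\phi-\phi(\theta)\big|,
\]
where $\hat\phi$ ranges over the estimators based on the states of the
taxa at $k$ sites.

We will use some standard facts about planar Brownian motion and potential
theory \cite{PS78,Ran95}. Almost surely, Brownian motion avoids any given
countable set at positive times, and it crosses a given line or circle
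immediately after first touching it. For a compact subset $F$ of a bounded
open set or open half-plane $\Omega$, let $\omega(z;F,\Omega)$ be the
probability that Brownian motion started at $z$ visits $F$ at a positive
time before leaving $\Omega$. This is lower semicontinuous in
$z\in\Omega$. The {\em two constants theorem} says that if $u$ is
holomorphic, with $|u|\le C$ on $\Omega$ and $|u|\le C\epsilon\le C$ on
$F$, then $|u(z)|\le C\epsilon^{\omega(z;F,\Omega)}$. If $\Omega$ is a
half-plane and $F$ is a finite union of closed discs, then
$\omega(\cdot\,;F,\Omega)$ is continuous, equals $1$ on $F$, tends to $0$
at $\partial\Omega$ and at infinity, and has the form
\begin{equation}\label{eq:green}
\omega(z;F,\Omega)=\int_F\log\left|\frac{z-a^*}{z-a}\right|\,m_F(da).
\end{equation}
Here $m_F$ is a finite positive measure and $a^*$ is the reflection of $a$
in $\partial\Omega$.

The letters $c$ and $C$ denote positive constants that may change from
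line to line. They never depend on $k$, and they depend on the crown only
through $\Lambda$.

\section{The results}
\label{section:results}

Put
\[
R=\sqrt{\Lambda(\Lambda+\beta)},\qquad H=\{z:\re z>-\beta\},
\]
and let $D_j$ be the open disc of radius $R$ centered at
$\Lambda+\ell_j(\theta)$. These discs lie in $H$. They arise because (A1)
gives $w^N$ a bounded variance when $\Lambda|w|<R$, and for such $w$ the
argument of $L$ in \eqref{eq:gf} ranges over $D_j$. Define
\[
\omega_\theta(z)=\bP_z\{\text{Brownian motion enters }
D_0\cup\dots\cup D_d\text{ before leaving }H\}.
\]
Let $\gamma_{ij}(\theta)$ be the minimum of $\omega_\theta$ on the real
segment joining the centers of $D_i$ and $D_j$, and set
\[
\gamma(\theta)=\max\Big\{g:\ \phi\in
\operatorname{span}\{\dot\ell_i-\dot\ell_j:\gamma_{ij}(\theta)\ge g\}\Big\},
\qquad \gamma=\inf_{\theta\in\Theta}\gamma(\theta).
\]
The probability of entering $D_0$ is bounded below on all the segments in
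question, so $0<\gamma\le1$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{section:basics}, fix $\Lambda>0$ and let
$\cM$ have tail parameter $\beta$.
\begin{itemize}
\item[(a)] For each $g>\gamma$ there is $c>0$ such that
$\cR_k(\cC)\ge c\,k^{-\min(g,1)/2}$ for all $k$ and every crown $\cC$ of
length $\Lambda$.
\item[(b)] Let $\cC_k$ be any crowns of length $\Lambda$ and height
$o((\log k)^{-2})$. Then $\cR_k(\cC_k)=O(k^{-g/2})$ for each $g<\gamma$.
Consequently
\[
\cR_k(\cC_k)=k^{-\gamma/2+o(1)}.
\]
\item[(c)] If at every $\theta\in\Theta$
\begin{equation}\label{eq:overlap}
\phi\in\operatorname{span}\{\dot\ell_i-\dot\ell_j:
|\ell_i(\theta)-\ell_j(\theta)|<2R\},
\end{equation}
then for the crowns in {\rm (b)} the risk is of exact order $k^{-1/2}$. If
at some $\theta\in\Theta$ condition \eqref{eq:overlap} fails even with
$\le$ in place of $<$, then $\gamma<1$.
\end{itemize}
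\end{theorem}

As an illustration, take for the backbone the tree of \cite{EW04}. It is a
clock-like tree with three tips under the Neyman model, with a known root
state, one node of age $1$, and a root of age $1+\sigma$. The $\ell_j$ are
\[
0,\qquad 4,\qquad 2+2\sigma,\qquad 6+2\sigma,\qquad 4+4\sigma.
\]
The least distance between two of them with different slopes is
$\min(2|\sigma-1|,4\sigma)$. With a crown as in (b), $\sigma$ can
therefore be estimated at the rate $k^{-1/2}$ where
\[
\min(|\sigma-1|,\,2\sigma)<\sqrt{\Lambda(\Lambda+\beta)},
\]
and only at a strictly slower polynomial rate where the opposite strict
inequality holds.

\bigskip
\noindent
{\bf Remark.} The exponent is easy to bound. Let $\omega_j$ be the
probability of entering $D_j$ before leaving $H$, so that
$\max_j\omega_j\le\omega_\theta\le\sum_j\omega_j$. Put
$m_j=\beta+\Lambda+\ell_j$ and $e_j=(m_j^2-R^2)^{1/2}$. Checking boundary
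values shows that for $z\in H\setminus D_j$
\[
\omega_j(z)=\frac{1}{\arccosh(m_j/R)}
\log\left|\frac{z+\beta+e_j}{z+\beta-e_j}\right|,
\]
except that $\omega_0(z)=\re(2\Lambda/z)$ when $\beta=0$. For the tree
above with $\sigma\ne1$, it follows that $\gamma(\sigma)$ is of order
$1/\log(1/\Lambda)$ as $\Lambda\downarrow0$.

The exponent can be much smaller when there are only two discs. Take
$d=1$, $\Lambda=1$, $\beta=0$ and $\ell_1=\ell\to\infty$. On the two discs
$\omega_0+\omega_1=1+o(1)$, so $\omega_\theta\sim\omega_0+\omega_1$
uniformly, by the maximum principle. Minimizing over the gap gives
\[
\gamma(\theta)\sim\frac{4}{\sqrt{\ell\log\ell}}.
\]
For two clades at distance $50\Lambda$ under the Neyman model we have
$\ell=100$ and $\gamma\le\omega_0(23)+\omega_1(23)<0.18$. The minimax
error then decays more slowly than $k^{-0.09}$.

\bigskip

In Theorem \ref{thm:main} the backbone stays bounded as $k$ grows. The
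next theorem lets it become long.

\begin{theorem}\label{thm:long}
Consider the Neyman or Jukes--Cantor model with a uniform root, and a
backbone with two tips at distance $T$. Fix $\Lambda>0$, a gamma
distribution $\mu$, and $0<\kappa<1$. There are $c,C>0$ such that the
following hold for all large $T$.
\begin{itemize}
\item[(a)] There is a rate distribution $\tilde\mu$ such that, for every
crown of length $\Lambda$, the distributions of $k$ sites under $(T,\mu)$
and $(\kappa T,\tilde\mu)$ differ in total variation by at most
$k\exp(-c\sqrt{T\log T})$.
\item[(b)] Suppose that the crown has length $\Lambda$ and height at most
$c/(T\log T)$, and that $k\ge\exp(C\sqrt{T\log T})$. Then there is a test,
with both error probabilities at most $1/T$, of $(T,\mu)$ against all
pairs $(\tilde T,\tilde\mu)$ in which
$\tilde T\notin(\kappa T,T/\kappa)$ and $\tilde\mu$ is an arbitrary rate
distribution.
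\end{itemize}
\end{theorem}

For comparison, suppose that $\mu$ is known and has shape parameter
$\alpha$. The probability that two taxa from different clades agree
changes by an amount of order $T^{-\alpha}$ when $T$ is replaced by
$\kappa T$. Thus $O(T^{2\alpha})$ sites distinguish the two lengths.

In the proofs we take $\Lambda=1$, so that $R=\sqrt{1+\beta}$. This is
only a change of the unit of time. It divides the lengths, $\beta$ and $R$
by $\Lambda$, and it leaves the hitting probabilities unchanged.

\section{The upper bound}
\label{section:upper}

There are two steps. We first show that a shallow crown essentially
reveals the distribution $p$ of $(X,N)$. We then show that $p$ determines
$\phi(\theta)$ in a H\"older continuous way. For $\rho>0$ write
\[
\|f\|_\rho=\sum_{x,n}\rho^n|f(x,n)|.
\]

For the first step we use the familiar device of measuring a tree by a
circular tour of its leaves (see \cite{SS04}). Draw each clade in the
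plane. If it has at least two leaves, list them cyclically as
$a_1,\ldots,a_s,a_{s+1}=a_1$, and call the $s$ paths from $a_i$ to
$a_{i+1}$ its {\em arcs}. Every edge of the crown lies on exactly two arcs,
and every arc has length at most $2h$. Let $Y$ be the number of arcs whose
two ends are in different states, and put $N^*=\lfloor Y/2\rfloor$. Let
$X^*$ record the state of the first leaf of each clade. The pair
$(X^*,N^*)$ is observed, and $N^*\le N$. Its distribution is $p^*=\cK p$
for a Markov kernel $\cK$ that does not depend on $\theta$ or $\mu$. Write
$\hat p$ for the empirical distribution of $(X^*,N^*)$ over the $k$ sites.

\begin{lemma}\label{lem:crown}
Fix $0<\rho<R$. If $p$ and $\tilde p$ arise from any backbone lengths and
any rate distributions in $\cM$, then
\begin{align}
\bE\|\hat p-p^*\|_\rho&\le Ck^{-1/2},\label{eq:noise}\\
\|p-\tilde p\|_\rho&\le2\|p^*-\tilde p^*\|_\rho+C\exp(-c\,h^{-1/2}).
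\label{eq:transfer}
\end{align}
The constants do not depend on the backbone lengths. If $\rho<1$, the
bounds hold uniformly over all rate distributions.
\end{lemma}

\begin{proof}
If $\rho<1$, put $b=0$. Otherwise choose $b<\beta$ with $1+b>\rho^2$. In
both cases $\bE(1+b)^N=\int e^{br}\mu(dr)\le C$, so
$p^*(x,n)\le C(1+b)^{-n}$. The left side of \eqref{eq:noise} is at most
$k^{-1/2}\sum_{x,n}\rho^n p^*(x,n)^{1/2}$, and this proves
\eqref{eq:noise}.

Since $\|p\|_\rho\le C$, we may assume in \eqref{eq:transfer} that $h$ is
small. Let $J$ be an integer with $1\le J\le c_0h^{-1/2}$, where
$c_0\le1$ will be chosen below. Condition on $(X,N)=(x,n)$ with $n\le J$,
and place the substitutions in the crown one at a time. Call a
substitution {\em bad} if it shares an arc with an earlier one, or if it
lies between the root of a clade and the first leaf of that clade. Given
the earlier ones, each is bad with probability at most $CJh$.

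Let $B$ be the number of bad substitutions. A substitution that is not bad
increases $Y$ by $2$, and a bad one decreases it by at most $2$. Hence
$n-2B\le N^*\le n$, and $(X^*,N^*)=(x,n)$ when $B=0$. Put
$A=\max(2,\rho^{-2})$ and let $\mathbf 1_{x,n}$ be the point mass at
$(x,n)$. Then
\begin{equation}\label{eq:smalln}
\begin{split}
\|\cK\mathbf 1_{x,n}-\mathbf 1_{x,n}\|_\rho
&\le2\rho^n\,\bE[A^B;B\ge1]\le4\rho^n\,\bE[A^B-1]\\
&\le4\rho^n\big((1+CAJh)^J-1\big)\le CJ^2h\,\rho^n.
\end{split}
\end{equation}

For larger $n$ we claim that
\begin{equation}\label{eq:largen}
\bE[\rho^N+\rho^{N^*};N>J]\le Ce^{-cJ}.
\end{equation}
If $\rho\ge1$, this follows from $N^*\le N$ and $\bE(1+b)^N\le C$. Let
$\rho<1$. Only the term $\rho^{N^*}$ needs attention, and we condition on
$r$. If $r\le J/4$, then $\bP\{N>J\mid r\}\le e^r2^{-J}\le e^{-cJ}$.

Suppose that $r>J/4$. The arcs can be colored with three colors so that
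arcs sharing an edge have different colors. Indeed, a clade is built from
one with two leaves by repeatedly splitting a leaf, and each split creates
one new arc, which shares edges with just two others. The arcs have total
length $2$, so some color class has total length at least $2/3$. Given
$r$, the events that the arcs of this class have differing ends are
independent. For an arc of length $t$ the probability is at least
$(1-e^{-\lambda rt})/2$, where $\lambda=\lambda(\chi)$ for a non-trivial
$\chi$. This is at least $cJt$, because $Jt\le2$. Therefore
$\bE[\rho^{Y/2}\mid r]\le e^{-cJ}$, and \eqref{eq:largen} follows.

For $f=p-\tilde p$, the bounds \eqref{eq:smalln} and \eqref{eq:largen} give
\begin{equation}\label{eq:nearid}
\|\cK f-f\|_\rho\le CJ^2h\,\|f\|_\rho+Ce^{-cJ}.
\end{equation}
Take $J=\lfloor c_0h^{-1/2}\rfloor$ with $c_0$ so small that
$CJ^2h\le1/2$. Then \eqref{eq:transfer} follows from the triangle
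inequality.
\end{proof}

For the second step, we compare two Laplace transforms by means of the
change of variable that carries one to the other. If the two models give
nearly the same data, this change of variable is nearly a translation on
each disc. The translations may differ from disc to disc, but the
derivative is nearly $1$ on all the discs at once.

\begin{proposition}\label{prop:stable}
For each $0<g<\gamma$ there are $\rho<R$ and $C$ such that
\[
|\phi(\theta)-\phi(\tilde\theta)|\le C\,\|p-\tilde p\|_\rho^{\,g}
\]
whenever $p$ and $\tilde p$ arise from $(\theta,\mu)$ and
$(\tilde\theta,\tilde\mu)$ in $\Theta\times\cM$. If \eqref{eq:overlap}
holds throughout $\Theta$, the same is true with $g=1$.
\end{proposition}

\begin{proof}
Suppose not. Then there are $\rho_m\uparrow R$ and pairs
$(\theta_m,\mu_m)$, $(\tilde\theta_m,\tilde\mu_m)$ such that
$\epsilon_m=\|p_m-\tilde p_m\|_{\rho_m}$ satisfies
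\begin{equation}\label{eq:contra}
|\phi(\theta_m)-\phi(\tilde\theta_m)|>m\,\epsilon_m^g.
\end{equation}
In particular $\epsilon_m\to0$. By (A1) the Laplace transforms are locally
uniformly bounded on $H$. After passing to a subsequence,
$\theta_m\to\theta$ and $\tilde\theta_m\to\tilde\theta$, while $L_m\to L$
and $\tilde L_m\to\tilde L$ locally uniformly on $H$. By (A2), $L$ is not
constant. It is also analytic, convex and non-increasing on $(0,\infty)$,
so $L'<0$ there. By \eqref{eq:gf},
\[
\big|L_m(\ell_j(\theta_m)+1-w)-\tilde L_m(\ell_j(\tilde\theta_m)+1-w)\big|
\le\epsilon_m,\qquad|w|\le\rho_m.
\]
The case $j=0$ shows that $\tilde L=L$. The case $w=0$ then shows that
$\delta_{j,m}=\ell_j(\theta_m)-\ell_j(\tilde\theta_m)$ tends to $0$. Let
the discs $D_j$ be those of $\theta$. On any compact subset of $D_j$ we
have, for large $m$,
\begin{equation}\label{eq:shift}
|L_m(z+\delta_{j,m})-\tilde L_m(z)|\le\epsilon_m.
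\end{equation}

Let $Z$ be the discrete set of zeros of $L'$ in $H$. Let $S$ be the union
of the segments joining the centers of those pairs $D_i,D_j$ with
$\gamma_{ij}(\theta)>g$. It is a compact subset of $H\setminus Z$, and
$\omega_\theta>g$ on it. Let $\Omega$ increase to $H\setminus Z$ through
relatively compact open sets, and let $F\subset\Omega$ increase to
$(\bigcup_jD_j)\setminus Z$ through compact sets. Because Brownian motion
avoids $Z$, the function $\omega(\cdot\,;F,\Omega)$ increases to
$\omega_\theta$ on $S$. By lower semicontinuity and compactness we can fix
$\Omega\supset S$ and $F$ such that
\begin{equation}\label{eq:exhaust}
\omega(x;F,\Omega)>g,\qquad x\in S.
\end{equation}

The derivative $L'$ is bounded away from zero on a compact neighborhood of
$\overline\Omega$. Hence there are $s,c>0$ such that, for large $m$ and
all $z$ in a fixed neighborhood of $\overline\Omega$,
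\begin{equation}\label{eq:inject}
|L_m(z+u)-L_m(z+v)|\ge c|u-v|,\qquad|u|,|v|\le s.
\end{equation}
Since $\tilde L_m-L_m\to0$, Rouch\'e's theorem shows that for large $m$
the equation
\[
L_m(z+u_m(z))=\tilde L_m(z)
\]
has exactly one solution with $|u_m(z)|<s$. By the implicit function
theorem, $u_m$ is holomorphic on that neighborhood. By \eqref{eq:shift}
and \eqref{eq:inject},
\begin{equation}\label{eq:const}
|u_m-\delta_{j,m}|\le C\epsilon_m
\end{equation}
on each compact subset of $\Omega\cap D_j$, for large $m$. Cauchy's
estimates now give $|u_m'|\le C$ on $\Omega$ and $|u_m'|\le C\epsilon_m$
on $F$. By the two constants theorem and \eqref{eq:exhaust},
$|u_m'|\le C\epsilon_m^g$ on $S$. Integrating from one center to another
and using \eqref{eq:const}, we obtain
\[
|(\dot\ell_i-\dot\ell_j)(\theta_m-\tilde\theta_m)|
=|\delta_{i,m}-\delta_{j,m}|\le C\epsilon_m^g
\quad\text{whenever }\gamma_{ij}(\theta)>g.
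\]
Because $\gamma(\theta)>g$, the function $\phi$ is a linear combination of
these $\dot\ell_i-\dot\ell_j$. This contradicts \eqref{eq:contra}.

For the last assertion, form $S$ from the pairs in \eqref{eq:overlap}.
Then $S$ lies inside the union of the open discs, so we may take
$F\supset S$, and $|u_m'|\le C\epsilon_m$ on $S$ directly.
\end{proof}

We can now prove the upper bounds in Theorem \ref{thm:main}. Take $g$ and
$\rho$ as in Proposition \ref{prop:stable}. Choose
$(\tilde\theta,\tilde\mu)\in\Theta\times\cM$ so that
$\|\tilde p^*-\hat p\|_\rho$ is within $1/k$ of its infimum. This can be
done measurably by restricting $\tilde p^*$ to a countable dense set. Then
$\|\tilde p^*-p^*\|_\rho\le2\|\hat p-p^*\|_\rho+1/k$. The assumption on
the height makes the last term of \eqref{eq:transfer} $O(1/k)$, so Lemma
\ref{lem:crown} gives $\bE\|\tilde p-p\|_\rho=O(k^{-1/2})$. By Proposition
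\ref{prop:stable} and Jensen's inequality,
\[
\bE|\phi(\tilde\theta)-\phi(\theta)|=O(k^{-g/2})
\]
uniformly over $\Theta\times\cM$.

\bigskip
\noindent
{\bf Remark.} If $h=O(k^{-1/2})$, the individual edge-lengths of the crown
need not be known. The bound \eqref{eq:nearid} also holds for $f=p$, and
taking $J$ to be a large multiple of $\log k$ gives
$\|p^*-p\|_\rho=O(k^{-1/2}\log^2k)$. One can then fit $\tilde p$ directly
to $\hat p$. This attains the rate $k^{-\gamma/2+o(1)}$ using only the
shape of the crown and its total length.

\section{The lower bound}
\label{section:lower}

We will alter the Laplace transform so that it is translated by different
amounts on different discs. The cost of doing so is given by the following
lemma, which is a version of the classical rational approximation argument
of Walsh \cite{Wal69}.

\begin{lemma}\label{lem:walsh}
Let $F$ be a finite union of closed discs in an open half-plane $\Omega$,
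let $0<g_0<g<1$, and put $V=\{z\in\Omega:\omega(z;F,\Omega)>g_0\}$. There
is a constant $C$ with the following property. If $f$ is holomorphic on
$V$ with $|f|\le1$, and $0<\epsilon\le1$, then there is a holomorphic
function $u$ on $\Omega$ with
\[
|u|\le C\epsilon^{-g}\ \text{ on }\Omega,\qquad
|u-f|\le C\epsilon^{1-g}\ \text{ on }F.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(\cdot\,;F,\Omega)$, and choose $\eta>0$ with
$g_0+2\eta\le g(1-2\eta)$. The set $\{\omega\ge g_0+\eta\}$ is a compact
subset of $V$. Let $\Gamma$ be a cycle in $\{g_0<\omega<g_0+\eta\}$ that
winds once around each of its points and does not wind around any point
outside $V$.

The compact set $\Gamma\cup\{\omega=1-\eta\}$ is disjoint from $F$.
Approximate the measure in \eqref{eq:green} by one with finitely many
atoms of rational mass. This gives a positive integer $M$ and a finite
product $B(z)=\prod_i(z-a_i)/(z-a_i^*)$, with $a_i\in F$, such that
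$|\omega+M^{-1}\log|B||\le\eta$ on that compact set. Thus
$|B|\ge e^{-M(g_0+2\eta)}$ on $\Gamma$. Also $|B|\le e^{-M(1-2\eta)}$ on
$\{\omega=1-\eta\}$, and hence on $F$ by the maximum principle. With
$n=\lceil\log(1/\epsilon)/(M(1-2\eta))\rceil$ we have $|B|^n\le\epsilon$
on $F$ and $|B|^{-n}\le C\epsilon^{-g}$ on $\Gamma$. Put
\[
u(z)=\frac1{2\pi i}\int_\Gamma
\left(1-\frac{B(z)^n}{B(\zeta)^n}\right)\frac{f(\zeta)}{\zeta-z}\,d\zeta.
\]
The singularity at $z=\zeta$ is removable, so $u$ is holomorphic on a
neighborhood of $\overline\Omega$, and it tends to $0$ at infinity. On
$\partial\Omega$ we have $|B|=1$. Hence $|u|\le C\epsilon^{-g}$ there, and
so throughout $\Omega$. For $z\in F$, Cauchy's formula gives
\[
|f(z)-u(z)|=\frac1{2\pi}\left|\int_\Gamma
\frac{B(z)^n}{B(\zeta)^n}\,\frac{f(\zeta)}{\zeta-z}\,d\zeta\right|
\le C\epsilon^{1-g}.\qedhere
\]
\end{proof}

We prove Theorem \ref{thm:main}(a) by Le Cam's two point method
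\cite[Chapter 2]{Tsy09}. In the form that we need, it says that if two
points of $\Theta\times\cM$ have values of $\phi$ differing by $\delta$,
and
\begin{equation}\label{eq:chi}
\sum_{x,n}\frac{(\tilde p(x,n)-p(x,n))^2}{p(x,n)}\le\frac Ck,
\end{equation}
then every estimator based on $k$ copies of $(X,N)$ has risk at least
$c\delta$ at one of them. As noted in Section \ref{section:basics}, the
bound then holds for every crown.

Suppose first that $\gamma<g<1$. Fix $\theta\in\Theta$ and $g_0$ with
$\gamma(\theta)<g_0<g$. Put $\epsilon=k^{-1/2}$ and
$\delta=c_1\epsilon^g$, where $c_1$ is a small constant. The constants $C$
below do not depend on $c_1$. Let $L$ be the Laplace transform of the
density $f_0$ in (A3).

\medskip
{\em Step 1: the new edge-lengths.} Number the $\ell_j$ so that
$\ell_j(\theta)$ is non-decreasing in $j$. Call $j\ge1$ a {\em cut} if
$\gamma_{j-1,j}(\theta)\le\gamma(\theta)$. For each cut choose a real
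point $x_j$ between the centers of $D_{j-1}$ and $D_j$ with
$\omega_\theta(x_j)\le\gamma(\theta)$. By the definition of
$\gamma(\theta)$, the function $\phi$ is not in the span of the
$\dot\ell_j-\dot\ell_{j-1}$ for which $j$ is not a cut. So there is a
vector $v$ with $\phi(v)=1$ and $\dot\ell_j(v)=\dot\ell_{j-1}(v)$ for all
such $j$.

For $s>0$ let $F_s$ be the union of the closed discs of radius $R+s$ with
the same centers as the $D_j$, and let $H_s=\{\re z>-\beta-2s\}$, which
contains $F_s$. The facts recalled in Section \ref{section:basics} show
that $\omega(x_j;F_s,H_s)\downarrow\omega_\theta(x_j)$ as $s\downarrow0$.
Fix $s<1$ such that $\omega(x_j;F_s,H_s)<g_0$ at every cut. Choose an
interior point $\theta_1$ of $\Theta$ with
$|\ell_j(\theta_1)-\ell_j(\theta)|\le s/4$ for all $j$, and put
\[
\tilde\theta=\theta_1+\delta v,\qquad\delta_j=\delta\,\dot\ell_j(v).
\]
For small $c_1$ we have $\tilde\theta\in\Theta$ and $|\delta_j|\le s/4$.

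\medskip
{\em Step 2: the new transform.} For real $x$ and $y$,
\[
\omega(x+iy;F_s,H_s)\le\omega(x;F_s,H_s).
\]
To see this, run a Brownian motion from $x+iy$. Obtain one from $x$ by
reflecting it in the horizontal line at height $y/2$ until it reaches that
line, and by following it afterwards. The two paths have the same real
part, and the second is never farther from the real axis than the first.
So the second is in $F_s$ whenever the first is.

It follows that the vertical lines through the points $x_j$ miss the set
$V=\{\omega(\cdot\,;F_s,H_s)>g_0\}$, which contains $F_s$. These lines
divide the plane into strips, and discs in the same strip have the same
$\delta_j$. Define a holomorphic function on $V$ by
\[
f(z)=L(z-\delta_j)-L(z)\quad\text{in the strip containing }D_j.
\]
In the leftmost strip $\delta_j=0$, and there we take $f=0$. The other
strips lie in $\{\re z>1\}$, so $|f|\le C\delta$.

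Put $b=\beta+2s$, take the corresponding $a$ from (A3), and let
$W(z)=\exp(-6\sqrt{a(z+b)})$ on $H_s$. The function $1/W$ is bounded on
$V$. Apply Lemma \ref{lem:walsh} to a constant multiple of $f/W$, and
multiply the result by $W$. We obtain a holomorphic function $U$ with
\begin{equation}\label{eq:U}
|U|\le Cc_1|W|\ \text{ on }H_s,\qquad|U-f|\le Cc_1\epsilon\ \text{ on }F_s.
\end{equation}
Averaging $U(z)$ with $\overline{U(\bar z)}$ preserves both bounds, so we
may assume that $U$ is real on the real axis.

\medskip
{\em Step 3: the new rate distribution.} If $z+b=t+iy$ with $t>0$, then
$\re\sqrt{z+b}\ge(\sqrt t+\sqrt{|y|})/3$. Hence the integral
\[
\psi(r)=\frac1{2\pi i}\int_{\re z=t-b}e^{rz}U(z)\,dz
\]
converges absolutely, is real, does not depend on $t>0$, and satisfies
\[
|\psi(r)|\le Cc_1\exp(-br+rt-2\sqrt{at}).
\]
Letting $t\to\infty$ shows that $\psi(r)=0$ for $r\le0$. For $r>0$, the
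choice $t=a/r^2$ gives
\[
|\psi(r)|\le Cc_1e^{-br-a/r}\le Cc_1f_0(r).
\]
By Fourier inversion, $U$ is the Laplace transform of $\psi$. Since
$0\in F_s$ and $f(0)=0$, we have $|\int\psi|=|U(0)|\le Cc_1\epsilon$. For
small $c_1$, the function $(f_0+\psi)/(1+U(0))$ is therefore the density
of a distribution $\tilde\mu\in\cM$.

\medskip
{\em Step 4: comparison of the data.} Let $p$ arise from $\theta_1$ and
$f_0$, let $\tilde p$ arise from $(\tilde\theta,\tilde\mu)$, and put
$p^\sharp=(1+U(0))\tilde p$. For $|w|\le1$ and
$z=\ell_j(\tilde\theta)+1-w$, equation \eqref{eq:gf} gives
\[
\sum_{x,n}\chi(x)w^n\big(p^\sharp(x,n)-p(x,n)\big)
=L(z)+U(z)-L(z-\delta_j)=U(z)-f(z).
\]
For $|w|\le R+s/2$ the point $z$ stays in the $j^{\mathrm{th}}$ disc of
$F_s$. The right side is holomorphic there, and is bounded by $C\epsilon$
by \eqref{eq:U}. Cauchy's estimates and Fourier inversion in $x$ give
\[
|p^\sharp(x,n)-p(x,n)|\le C\epsilon\,(R+s/2)^{-n}.
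\]
Choose $b_1>\beta$ with $1+b_1<(R+s/2)^2$. The probability
$\bP\{X=x\mid r\}$ is positive and continuous for $r\ge1$, and has a
positive limit at infinity. By (A3),
\[
p(x,n)\ge c\int_1^\infty\frac{r^n}{n!}e^{-(1+b_1)r}\,dr\ge c\,(1+b_1)^{-n}.
\]
Thus $\sum(p^\sharp-p)^2/p\le C\epsilon^2$. Since $|U(0)|\le C\epsilon$,
this proves \eqref{eq:chi}. Therefore
$\cR_k(\cC)\ge c\delta\ge c\,k^{-g/2}$.

\medskip
To complete (a) we must show that $\cR_k(\cC)\ge ck^{-1/2}$ always. Keep
the density $f_0$, and move an interior point of $\Theta$ by
$c_1k^{-1/2}v$, where $\phi(v)=1$. For $j\ge1$ the function
$re^{-r\ell_j}$ is bounded, uniformly over $\Theta$, so
$|\tilde p(x,n)-p(x,n)|\le Ck^{-1/2}\,\bP\{N=n\}$. Also
\[
p(x,n)\ge c\,\bP\{N=n,\ r\ge1\}\ge c\,\bP\{N=n\},
\]
because $\bP\{r\ge1\mid N=n\}$ is non-decreasing in $n$. So \eqref{eq:chi}
holds again.

Only the last sentence of Theorem \ref{thm:main}(c) remains. If two
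consecutive centers are more than $2R$ apart, Brownian motion started
midway between them has a positive probability of leaving $H$ without
entering a disc. So $\gamma_{ij}(\theta)=1$ only if the centers of $D_i$
and $D_j$ are linked by a chain of centers with steps of at most $2R$.
Under the stated hypothesis, $\phi$ is not in the span of the
corresponding $\dot\ell_i-\dot\ell_j$, and so $\gamma(\theta)<1$. This
completes the proof of Theorem \ref{thm:main}.

\section{The long edge}
\label{section:long}

We turn to Theorem \ref{thm:long}. In both models all non-trivial $\chi$
have the same $\lambda(\chi)=\lambda$, so $d=1$ and $\ell_1=\lambda T$. We
write $T$ for $\lambda T$, which affects only the constants. None of the
constants in this section depends on $T$. The Fourier coefficients of
$p(\cdot,n)$ that do not vanish identically are
\[
a_n=\frac1{n!}\int r^n\,\nu(dr),\qquad
b_n=\frac1{n!}\int r^ne^{-Tr}\,\nu(dr),
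\]
where $\nu(dr)=e^{-r}\mu(dr)$. For any measure $\mu$ of mass at most $1$,
\begin{equation}\label{eq:bn}
b_n\le T^{-n}.
\end{equation}
Tildes will denote the same quantities for $(\tilde T,\tilde\mu)$.

Let the density of $\mu$ be proportional to $r^{\alpha-1}e^{-\beta r}$.
The orthonormal polynomials of $\nu$ are the rescaled Laguerre polynomials
\cite[Chapter 5]{Sze75}
\[
P_i(r)=\nu([0,\infty))^{-1/2}\binom{i+\alpha-1}{i}^{1/2}
\sum_{l=0}^i\binom il
\frac{(-(1+\beta)r)^l}{\alpha(\alpha+1)\cdots(\alpha+l-1)}.
\]
Let $i<m$. The formula shows that the coefficient of $r^l$ in $P_i$ is at
most $C^m/l!$ in modulus. It also shows that, for each fixed $A$,
$P_i(r)^2\le C_A(i+1)^{\alpha-1}$ on $[0,A/m]$. By the Cauchy--Schwarz
inequality, any polynomial $Q=\sum_lQ_lr^l$ of degree less than $m$ with
$\int Q^2d\nu=1$ therefore satisfies
\begin{equation}\label{eq:lag}
|Q_l|\le C^m/l!,\qquad Q(r)^2\le C_A\,m^\alpha\quad(0\le r\le A/m).
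\end{equation}

We need two further classical facts. First, if $x_{i,m}$ is the
$i^{\mathrm{th}}$ smallest zero of $P_m$, then $mx_{i,m}$ converges to a
limit $y_i$ as $m\to\infty$. The number $y_i$ is a fixed multiple of the
square of the $i^{\mathrm{th}}$ positive zero of the Bessel function
$J_{\alpha-1}$ \cite[Section 8.1]{Sze75}. In particular,
$y_{i+1}/y_i\to1$.

Second, let $\pi$ be a positive measure on $[0,\infty)$ with infinite
support and finite moments. Its $m$-point {\em Gauss quadrature} $\hat\pi$
is the positive measure with $m$ atoms that has the same moments of order
less than $2m$ \cite[Section 3.4]{Sze75}. It depends continuously on those
moments. Moreover, $\int r^nd\hat\pi\le\int r^nd\pi$ for every $n$,
because on $[0,\infty)$ the function $r^n$ lies above its Hermite
interpolant at the atoms.

\begin{proof}[Proof of Theorem \ref{thm:long}(a)]
Put $\tilde T=\kappa T$ and $\Delta=T-\tilde T$. For a small constant
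$c_1$ let
\[
m=\lfloor c_1\sqrt{T\log T}\rfloor,\qquad
j=\lfloor c_1\sqrt{T/\log T}\rfloor,\qquad I=[j/T,\,2j/T].
\]
Note that $mj\le c_1^2T$. With the length $\tilde T$, the measure
$e^{-\Delta r}\nu$ reproduces every $b_n$, but it lacks most of the mass
of $\nu$. We will restore that mass by a quadrature whose atoms are too
fast to matter much on the long edge, and cancel their remaining effect by
a correction on $I$.

Let $\cX$ be the set of signed measures
$\xi(dr)=e^{\tilde Tr}S(r)\mathbf 1_I(r)\,dr$ for which $S$ is a real
polynomial of degree less than $j$ and
$|\xi|\le\frac12e^{-\Delta r}\nu$. It is a non-empty, compact, convex set
of finite dimension. For $\xi\in\cX$ put
\[
\pi=\nu-e^{-\Delta r}\nu-\xi.
\]
When $T$ is large, $e^{-\Delta r}\le1/3$ for $r\ge j/T$. Hence
$0\le\pi\le\nu$ everywhere, and $\pi\ge\nu/2$ on $[j/T,\infty)$. Let
$\hat\pi$ be the $m$-point Gauss quadrature of $\pi$.

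We have $\nu([0,r])\le Cr^\alpha$. By \eqref{eq:lag}, there is thus a
constant $a>0$, independent of $m$, such that
$\int_0^{a/m}Q^2d\nu\le1/2$ for every $Q$ of degree less than $m$ with
$\int Q^2d\nu=1$. If $c_1^2\le a$, then $j/T\le a/m$, and so
\[
\int rQ^2\,d\pi\ge\frac a{4m}\ge\frac a{4m}\int Q^2\,d\pi.
\]
Both integrals are unchanged when $\pi$ is replaced by $\hat\pi$. Taking
$Q$ to vanish at all atoms but one, we see that every atom of $\hat\pi$ is
at least $a/(4m)$. Each atom therefore has the form $yj/T$ with
$y\ge a/(4c_1^2)$. Fix $c_1$ so small that all such $y$ satisfy $y\ge2$
and $4ye^{-\kappa y}\le e^{-3}$.

Let $K(r,t)$ be the reproducing kernel of the polynomials of degree less
than $j$ in $L^2(I,dr)$. The Legendre polynomial of degree $i$ is bounded
by $1$ on $[-1,1]$ and by $(2u)^i$ at $u\ge1$. It follows that
$|K(r,yj/T)|\le Tj(4y)^j$ for $r\in I$ and $y\ge2$. Define
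\[
S_\xi(r)=-\int K(r,t)\,e^{-\tilde Tt}\,\hat\pi(dt).
\]
Since $\hat\pi$ has mass at most $1$, we have $|S_\xi|\le Tje^{-3j}$ on
$I$. The density of $\frac12e^{-Tr}\nu$ is at least $cT^{-\alpha}e^{-2j}$
on $I$, and this exceeds $Tje^{-3j}$ when $T$ is large. Hence
$\xi\mapsto e^{\tilde Tr}S_\xi(r)\mathbf 1_I(r)\,dr$ is a continuous map
of $\cX$ into itself. By Brouwer's theorem it has a fixed point $\xi$. The
reproducing property then gives
\begin{equation}\label{eq:cancel}
\int r^ne^{-\tilde Tr}\,(\xi+\hat\pi)(dr)=0,\qquad n<j.
\end{equation}

Put $\tilde\nu=e^{-\Delta r}\nu+\xi+\hat\pi$ and $\tilde\mu=e^r\tilde\nu$.
These are positive measures. Because $\tilde\nu-\nu=\hat\pi-\pi$, we have
$\tilde a_n=a_n$ for $n<2m$ and $\tilde a_n\le a_n$ for all $n$. The $a_n$
are negative binomial probabilities, so
\[
\sum_n|\tilde a_n-a_n|\le\sum_{n\ge2m}a_n\le Ce^{-cm}.
\]
In particular the mass $\sum_n\tilde a_n$ of $\tilde\mu$ lies in
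$[1-Ce^{-cm},1]$. By \eqref{eq:cancel}, $\tilde b_n=b_n$ for $n<j$, and so
\eqref{eq:bn} gives
\[
\sum_n|\tilde b_n-b_n|\le2\tilde T^{-j}.
\]
Both bounds are at most $\exp(-c\sqrt{T\log T})$ for large $T$.
Normalizing $\tilde\mu$ adds an error of the same order. This bounds the
total variation distance for $(X,N)$ at one site. The observed states are
a randomization of $(X,N)$, and total variation is subadditive over
independent sites, so (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}(b)]
Now put $m=\lceil\sqrt{T\log T}\rceil$. We claim that there is a constant
$C_1\ge1$ such that, for large $T$ and every alternative
$(\tilde T,\tilde\mu)$,
\begin{equation}\label{eq:sep}
\epsilon:=\|p-\tilde p\|_{1/2}\ge e^{-C_1m}.
\end{equation}
Note that $|\tilde a_n-a_n|$ and $|\tilde b_n-b_n|$ are at most
$2^n\epsilon$.

Suppose first that $\tilde T\ge T/\kappa$. Take
$n=\lceil(\alpha+1)\log T/\log(1/\kappa)\rceil$. By \eqref{eq:bn},
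$\tilde b_n\le T^{-n-\alpha-1}$, whereas
\[
b_n=\beta^\alpha\binom{n+\alpha-1}{n}(T+1+\beta)^{-n-\alpha}
\ge\frac cn\,T^{-n-\alpha}.
\]
Hence $\epsilon\ge\exp(-C\log^2T)$, which is more than we need.

Suppose next that $\tilde T\le\kappa T$. We will show that $\tilde\mu$
must contain slow sites, and that these would be visible across an edge as
short as $\tilde T$. Choose $i$, $A_1$ and $A_2$ with
\[
\kappa A_2<A_1<y_i<y_{i+1}<A_2.
\]
Let $Q$ be a multiple of $P_m(r)/((r-x_{i,m})(r-x_{i+1,m}))$ with
$\int Q^2d\nu=1$, and put
\[
\Psi(r)=\big((r-x_{i,m})(x_{i+1,m}-r)+c_2m^{-2}\big)\,Q(r)^2.
\]
If $c_2>0$ is small enough and $m$ is large, then $\Psi\le0$ outside
$[A_1/m,A_2/m]$. On that interval $\Psi\le Cm^{\alpha-2}$, by
\eqref{eq:lag}. Because $P_m$ is orthogonal to $Q$, we have
$\int\Psi\,d\nu=c_2m^{-2}$. The degree of $\Psi$ is less than $2m$, and by
\eqref{eq:lag} its coefficient of $r^l$ is at most $C^m/l!$ in modulus.
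Therefore $|\int\Psi\,d(\tilde\nu-\nu)|\le C^m\epsilon$. For large $C_1$,
either \eqref{eq:sep} holds or $\int\Psi\,d\tilde\nu\ge c_2m^{-2}/2$. In
the latter case
\[
\tilde\nu([A_1/m,A_2/m])\ge cm^{-\alpha}.
\]
Take $n=\lfloor A_1T/m\rfloor$. Using $A_1/m\ge n/T$ and Stirling's
formula, we get
\[
\tilde b_n\ge cm^{-\alpha}\frac{(A_1/m)^n}{n!}e^{-\kappa A_2T/m}
\ge\frac{c}{n\,m^\alpha}\,e^{(A_1-\kappa A_2)T/m}\,T^{-n}.
\]
Since $T/m$ grows faster than $\log T$, this is at least $2T^{-n}$ for
large $T$. By \eqref{eq:bn}, $\epsilon\ge(2T)^{-n}\ge e^{-2A_1m}$. This
proves \eqref{eq:sep}.

Now apply Lemma \ref{lem:crown} with $\rho=1/2$, for which no condition on
the rate distributions is needed. If $h\le c/(T\log T)$ with $c$ small,
then \eqref{eq:transfer} and \eqref{eq:sep} give
$\|p^*-\tilde p^*\|_{1/2}\ge e^{-C_1m}/4$ for every alternative. Accept
$(T,\mu)$ when $\|\hat p-p^*\|_{1/2}<e^{-C_1m}/8$. By \eqref{eq:noise} and
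Markov's inequality, both error probabilities are at most
$Ce^{C_1m}k^{-1/2}$. This is less than $1/T$ when $k\ge e^{3C_1m}$ and $T$
is large.
\end{proof}

\noindent
{\bf Remark.} The distribution $\tilde\mu$ constructed in (a) has atoms.
Unlike the competitors in Section \ref{section:lower}, it is not a small
relative perturbation of the gamma distribution. We do not claim that (a)
remains true if the competitor is required to be unimodal.

\section{Conclusions and Future Research}
\label{section:conclusion}

For the models considered here, dense sampling of calibrated clades turns
the unidentifiability found by Evans and Warnow into an estimation problem
with a polynomial rate of convergence. How much it helps is governed by
the total length of those clades. A polylogarithmic number of suitably
placed taxa already attains the best exponent, and further taxa cannot
improve it unless they add length.

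The results also show what a parametric assumption on the rates is doing.
When the discs overlap, the parametric rate is available without it. When
they are far apart, an error of order $k^{-1/2}$ is not attainable even
over a small nonparametric neighborhood of a gamma density. A standard
error of that order for a deep node then rests on the assumed family being
exactly right.

Several questions remain. For the General Time-Reversible model, the
pattern probabilities no longer isolate single values of the Laplace
transform, and we do not know the exponent. Nor do we know the factor
$k^{o(1)}$ in Theorem \ref{thm:main}, or the best rate for crowns whose
height is larger than the theorem allows. The minimum distance estimator
was chosen for ease of analysis, and we have not studied how to compute it
efficiently. Finally, Theorem \ref{thm:long} treats a single long edge.
Further deep lineages contribute further discs, and it would be useful to
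know which lineages one should sample in order to push the horizon back.

\end{document}
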